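# Unbiased Gradient Estimation for Message Batching—A Renewal Density Approach

Claude

*Autonomous unpublished manuscript*

**Abstract** Ning and Cassandras (2010) derived Smoothed Perturbation Analysis (SPA) estimators for the derivatives of the expected delay and preamble length of $N$ messages with respect to a batching time $W$. We give a short proof that both estimators are unbiased. We assume that the receiver samples the channel according to a renewal process whose intervals have a density and a finite mean, that the arrivals are independent of this process but otherwise arbitrary, and that the expected costs are finite. Unbiasedness then holds for almost every $W$. It holds for the left derivative at every $W>0$ if the density is bounded and, in addition, either it is left-continuous or the first arrival time has a density. Two examples show that finiteness of the density, the condition originally stated, is not enough for every $W$. The proof sums the jumps of the sample cost and observes that the SPA weight averages to the renewal density.

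**Keywords** Perturbation analysis · Batching · Renewal process · Wireless sensor network

## 1 Introduction

In a sensor network with low-power listening, a receiver sleeps most of the time and occasionally samples the channel. A sender must transmit a preamble until one of these samples detects it. Preambles cost energy, so the sender may wait for a time $W$ before starting one and let several messages share it. Tuning $W$ on line calls for estimates of the derivatives of delay and preamble length.

The sample costs are discontinuous in $W$, so their pathwise derivatives are biased. Smoothed Perturbation Analysis (SPA) corrects this by weighting each possible jump with a conditional rate (Gong and Ho 1987; Glasserman and Gong 1990; Fu and Hu 1997). Ning and Cassandras (2010), hereafter NC, constructed SPA estimators for the batching problem, and their Theorems 2 and 3 assert unbiasedness. Their proof approximates the probability of a sampling event in a window of length $\Delta W$ and expands over all sets of batches in which such events may occur. It then discards higher-order terms and exchanges limits through two levels of conditioning, separately for each metric. We know of no other proof.

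Writing the derivative of an expectation as a pathwise term plus a jump term is a familiar idea; see Shi (1996) and, for formulations based on the Leibniz rule, Ren and Fu (2025) and Lakshtanov (2026). Wardi et al. (1992) proved unbiasedness of SPA estimators for piecewise constant costs in serial queues without bounding hazard rates. Closest to our method is the work of Brémaud and Lasgouttes (1993), who replaced an approximation argument for the G/G/1 workload by Fubini's theorem. Our calculation of the expected sum of jumps is a renewal version of the Campbell–Mecke formula (Baccelli and Brémaud 2003). We borrow these ideas but invoke none of these results.

In this paper we prove the two theorems of NC together, by means of two exact identities. The first expresses an increment of the expected cost as an integral of jump sizes against the renewal density. The second shows that the estimator has this integrand as its mean, because the denominator of the SPA weight cancels against the density of the preamble length. No expansion in $\Delta W$ is needed, nor any bound on the weight.

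One qualification is unavoidable. NC assume only that the inter-sampling time has a finite mean and a finite density, and under these assumptions the left derivative may fail to exist at some $W$. We prove their conclusion for almost every $W$ with no restriction on the density. We prove it for every $W>0$ when the density is bounded and is either left-continuous or accompanied by a first arrival time that has a density. This covers both numerical studies in NC.

Section 2 defines the model and the estimator, and Section 3 proves unbiasedness. Section 4 gives the counterexamples, and Section 5 concludes.

## 2 Problem description and gradient estimator

### 2.1 Discrete event model

A fixed number $N$ of messages arrive at times $0\le A_1\le\dots\le A_N$, with any joint distribution. The sampling epochs are $S_k=X_1+\dots+X_k$, with $S_0=0$. The $X_k$ are independent of the arrivals and are i.i.d. copies of a positive variable $X$ with density $g$ and $E[X]<\infty$.

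Fix $W>0$. Batch $i$ is opened by message $I_i$, starts its preamble at the *deadline* $T_i=A_{I_i}+W$, and is delivered at $S_{R_i}$. Here $I_1=1$, $R_0=0$ and

$$R_i=\min\{k:S_k>T_i\},\qquad I_{i+1}=\min\{j:A_j\ge S_{R_i}\}. \tag{1}$$

Thus a delivery takes the waiting messages that arrived strictly before it. Let $B\le N$ be the number of batches, $D_j$ the time from the arrival of message $j$ to its delivery, and $P_i=S_{R_i}-T_i$ the length of the $i$th preamble. The two sample costs are

$$L_D(W)=\frac1N\sum_{j=1}^N D_j,\qquad L_Q(W)=\frac1N\sum_{i=1}^B P_i. \tag{2}$$

From now on $L$ denotes either one, with $\kappa=0$ for $L_D$ and $\kappa=1$ for $L_Q$. We assume that $J(W)=E[L(W)]$ is finite, as it must be if we are to differentiate it.

### 2.2 The SPA estimator

Let $g_n$ be the $n$-fold convolution of $g$, with all densities set to zero on the negative axis. Put $H_1=0$ and

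$$H_n(U,P)=\frac{g(P)\,g_{n-1}(U-P)}{\int_P^U g(s)\,g_{n-1}(U-s)\,ds},\qquad n\ge2, \tag{3}$$

with the value $0$ if the denominator is zero or infinite. Let $n_i=R_i-R_{i-1}$ and $U_i=S_{R_i}-S_{R_{i-1}}$.

The $i$th *alternative path* agrees with the observed path before $T_i$ and delivers batch $i$ at $T_i$, with no preamble. It then applies rule (1) to the remaining messages and the observed sampling epochs. Let $\Delta_i$ be the value of $NL$ on the observed path minus its value on this path. The estimator is

$$\Gamma(W)=\frac1N\sum_{i=1}^B\big[\Delta_i\,H_{n_i}(U_i,P_i)-\kappa\big]. \tag{4}$$

This is Eq. 43 of NC for the delay and their Eq. 52 for the preamble. They stop computing $\Delta_i$ when the two paths resynchronize, after which all terms cancel. Our tie convention in (1) is the one produced by the limit in their Eq. 41. We have corrected two misprints: the sign of $W$ in their Eq. 50, and $P_i$ for $P_k$ in the inner sum of their Eq. 52.

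## 3 Unbiasedness of the gradient estimator

Define

$$m(t)=\sum_{n\ge1}g_n(t),\qquad M(t)=1+\int_0^t m(s)\,ds,\qquad \mathbf S=(S_1,S_2,\dots).$$

We use two elementary facts about renewal processes: $M(b)$ is finite, and it bounds the expected number of epochs in any interval of length $b$. We also use the continuity of the convolution of an integrable function with a bounded one.

Call $t>0$ *regular* if

$$\lim_{h\downarrow0}\frac1h\int_{t-h}^t f(s)\,ds=f(t)<\infty \tag{5}$$

for each of $f=m,g_1,g_2,\dots$. By Lebesgue's differentiation theorem, almost every $t>0$ is regular.

### 3.1 Weights and jump sizes

The first lemma is the key to the proof. Weighting by $H$ multiplies expectations by $m(t)$ and makes the sampling process restart at the deadline $t$.

**Lemma 1** *Let $t$ be regular and $\nu=\min\{k:S_k>t\}$. For every measurable $\phi\ge0$,*

$$E\big[H_\nu(S_\nu,S_\nu-t)\,\phi(S_\nu-t,\,S_{\nu+1}-t,\dots)\big]=m(t)\,E[\phi(\mathbf S)]. \tag{6}$$

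*Proof* Fix $n\ge2$. On $\{\nu=n\}$, the overshoot $S_n-t$ has the defective density

$$q(p)=\int_0^t g_{n-1}(t-y)\,g(p+y)\,dy,\qquad p>0,$$

and the later intervals are independent copies of $X$. Substituting $s=p+y$ shows that $q(p)$ is the denominator of $H_n(t+p,p)$. Hence

$$H_n(t+p,p)\,q(p)=g_{n-1}(t)\,g(p) \tag{7}$$

whenever $0<q(p)<\infty$. Provided (7) holds for almost every $p$, the event $\{\nu=n\}$ contributes $g_{n-1}(t)E[\phi(\mathbf S)]$ to the left side of (6), and summing over $n$ proves the lemma.

Since $q$ is integrable, it remains to check that $g_{n-1}(t)=0$ if the set $Z=\{p:q(p)=0<g(p)\}$ has positive measure. In that case $\int_Z g(p+y)\,dp$ is positive for small $y$, by continuity. So $\int_Z q=0$ forces $g_{n-1}$ to vanish almost everywhere on some interval $(t-\varepsilon,t)$, and regularity gives $g_{n-1}(t)=0$. □

Given the arrivals, $\Delta_i$ depends only on the message $j$ that opens the batch, the batching time $w$, and the sampling epochs $\mathbf s=(s_1,s_2,\dots)$ that follow the deadline, measured from it. Write it as $\delta_j(w,\mathbf s)$ and set

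$$\psi_j(w)=E[\delta_j(w,\mathbf S)\mid A_1,\dots,A_N].$$

**Lemma 2** *For $0<w\le b$ and any arrival times, $\psi_j$ is left-continuous at $w$ and*

$$E\big[\,|\delta_j(w,\mathbf S)|\;\big|\;A_1,\dots,A_N\big]\le K_b:=N\big(b+M(b)E[X]\big).$$

*Proof* Fix the arrivals and put the origin at the deadline, so that the alternative path makes its first delivery at $S_0=0$. Message $l\ge j$ arrives at $c_l-w$, where $c_l=A_l-A_j$, and has deadline $c_l$ if it opens a batch. Thus $\delta_j$ depends on $w$ only through the indicators $\mathbf 1\{c_l-w<S_k\}$. It is therefore a left-continuous step function of $w$.

On either path, message $l$ is delivered no earlier than the first epoch after $c_l-b$ and no later than the first epoch after $c_l$. Its two delivery times therefore differ by at most

$$Y_l=\sum_{k\ge0}X_{k+1}\mathbf 1\{c_l-b<S_k\le c_l\},\qquad\text{where } E[Y_l]\le M(b)E[X].$$

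The total preamble is the length of the union of the intervals from arrival to delivery, less $w$ for each batch. So for both metrics $|\delta_j(w,\mathbf S)|\le Nb+\sum_lY_l$, uniformly in $w\le b$. This proves the bound, and dominated convergence gives the left-continuity of $\psi_j$. □

The last lemma is a standard fact of renewal theory. It is needed only to pass from almost every $W$ to a given $W$.

**Lemma 3** *If $g$ is bounded, then $m$ is bounded, and $t>0$ is regular whenever (5) holds for $f=g$.*

*Proof* Let $g\le c$, let $x_0$ be a median of $X$, and put $m_n=g_1+\dots+g_n$. Splitting the convolution in $m_{n+1}=g+g*m_n$ at $x_0$ gives

$$\sup m_{n+1}\le c+cM(x_0)+\tfrac12\sup m_n.$$

Hence $m\le2c(1+M(x_0))$. The functions $m-g=g*m$ and $g_n=g*g_{n-1}$, $n\ge2$, are then continuous, which proves the second claim. □

### 3.2 The delay and preamble metrics

**Theorem 1** *Under the assumptions of Section 2.1, the following hold for both $L=L_D$ and $L=L_Q$.*

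*(i) $J$ is locally absolutely continuous on $(0,\infty)$, and $E[\Gamma(W)]=J'(W)$ for almost every $W>0$.*

*(ii) Let $g$ be bounded and $W>0$. Suppose that (5) holds for $f=g$ at $t=A_1+W$ with probability one. Then the left derivative of $J$ at $W$ exists and*

$$E[\Gamma(W)]=\frac{dJ(W)}{dW^-}.$$

*In particular, for bounded $g$ this holds at every $W>0$ if $g$ is left-continuous or if $A_1$ has a density.*

*Proof* On the path with batching time $w$, let $t_i=T_i-S_{R_{i-1}}$ and

$$\Lambda(w)=\frac1N\sum_{i=1}^B\big[m(t_i)\,\psi_{I_i}(w)-\kappa\big].$$

We compare both $J$ and $\Gamma$ with $\Lambda$. Let $\chi_{jr}(w)$ be the indicator that $I_i=j$ and $R_{i-1}=r$ for some $i$. As a function of $w$, it is determined by $\mathcal F_r=\sigma(A_1,\dots,A_N,S_1,\dots,S_r)$.

*Step 1: Summing the jumps.* We show that for $0<a<b$,

$$J(b)-J(a)=\int_a^bE[\Lambda(w)]\,dw. \tag{8}$$

By (1), the batches change with $w$ only at the values $S_k-A_j$, of which finitely many lie in $[a,b]$. The function $NL(w)$ is right-continuous and has slope $-\kappa B$ between these values. Almost surely, values with different $k$ are distinct, because $S_k-S_{k'}$ has a density and is independent of the arrivals.

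Consequently $L$ can jump at $w$ only if some deadline $T_i$ equals some $S_k$, and then no other deadline on the observed or the $i$th alternative path is a sampling epoch. For batching times just below $w$, batch $i$ is delivered at $S_k$. The left limit of the path is thus the $i$th alternative path, and the jump of $NL$ is $\Delta_i$. Writing $w_{jk}=S_k-A_j$ and $\mathbf S^{(k)}=(S_{k+1}-S_k,S_{k+2}-S_k,\dots)$, we obtain

$$N[L(b)-L(a)]=-\kappa\int_a^bB\,dw+\sum_{j,r}\sum_{k>r}\mathbf 1\{a<w_{jk}\le b\}\,\chi_{jr}(w_{jk})\,\delta_j(w_{jk},\mathbf S^{(k)}). \tag{9}$$

Given $\mathcal F_r$, the variable $w_{jk}$ has density $w\mapsto g_{k-r}(A_j+w-S_r)$, and $\mathbf S^{(k)}$ is an independent copy of $\mathbf S$. The sum over $k$ therefore has conditional mean

$$\int_a^b\chi_{jr}(w)\,m(A_j+w-S_r)\,\psi_j(w)\,dw.$$

Taking expectations and summing over $j$ and $r$ gives (8).

To justify the interchanges, make the same calculation with $\delta_j$ replaced by $1$. The sum in (9) is then at most the number of pairs $(j,k)$ with $a<w_{jk}\le b$, so

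$$\int_a^bE\Big[\sum_{i=1}^Bm(t_i)\Big]dw\le NM(b). \tag{10}$$

By Lemma 2, the calculation with $|\delta_j|$ gives at most $K_bNM(b)$, and Fubini's theorem applies.

*Step 2: Cancelling the weight.* Suppose that $A_1+W$ is almost surely regular and that $E[\sum_im(t_i)]<\infty$ at $W$. We show that

$$E[\Gamma(W)]=E[\Lambda(W)]. \tag{11}$$

Every $t_i$ is almost surely regular, since $t_1=A_1+W$ and each variable $A_j+W-S_r$ with $r\ge1$ has a density. Condition on $\mathcal F_r$, on the event $\chi_{jr}(W)=1$, and let $i$ be the batch opened by message $j$. Apply Lemma 1 to the renewal sequence $\mathbf S^{(r)}$, with $t=t_i$ and with $\phi$ the positive and negative parts of $\delta_j(W,\cdot)$. The index $\nu$, the epoch and the overshoot in that lemma are $n_i$, $U_i$ and $P_i$. Hence

$$E\big[\Delta_iH_{n_i}(U_i,P_i)\mid\mathcal F_r\big]=m(t_i)\,\psi_j(W)\qquad\text{on }\{\chi_{jr}(W)=1\}.$$

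Taking expectations and summing over $j$ and $r$ gives (11). The sum converges absolutely by Lemma 2.

By Fubini's theorem and (10), the two suppositions of this step hold for almost every $W$. Together with (8), this proves (i).

*Step 3: A given $W$.* Under the hypotheses of (ii), Lemma 3 shows that Step 2 applies at $W$. Lemmas 2 and 3 also bound $|\Lambda|$ by a constant on $[W/2,W]$.

Almost surely $W$ is none of the values $S_k-A_j$, so the batches are the same for all $w$ near $W$, and each $t_i$ moves with $w$ at unit speed. Since $t_i$ is regular at $w=W$ and $\psi_{I_i}$ is left-continuous,

$$\frac1h\int_{W-h}^W\Lambda(w)\,dw\longrightarrow\Lambda(W)\qquad\text{almost surely as }h\downarrow0.$$

By (8), bounded convergence and (11),

$$\frac{J(W)-J(W-h)}{h}\longrightarrow E[\Lambda(W)]=E[\Gamma(W)].$$

Finally, (5) holds for $f=g$ at every $t$ if $g$ is left-continuous, and at almost every $t$ in any case. This gives the last assertion. □

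*Remark 1* The weight need not be bounded. For Poisson sampling, $H_n(U,P)=(n-1)/(U-P)$. The domination argument in NC treats the constant in their $O(\Delta W)$ probability estimate as nonrandom, although that estimate has leading coefficient $H$. Lemma 1 avoids this difficulty by integrating $H$ exactly.

*Remark 2* Since $t_i\ge w$, Step 3 needs only that $m$ is bounded on $[W/2,\infty)$ and that $A_1+W$ is almost surely regular. The conclusion of (ii) therefore also holds for an unbounded density whenever these two conditions are met.

## 4 Counterexamples

Neither hypothesis of Theorem 1(ii) can be dropped. Take $N=1$ and $A_1=1$. Wald's identity gives

$$J_D(W)=E[X]\,M(1+W)-1,\qquad J_Q(W)=J_D(W)-W.$$

Both densities below are finite everywhere and have finite means, so they satisfy the hypotheses printed in NC.

### 4.1 A bounded oscillating density

Let $g(x)=c\,[2+\sin\ln(3/2-x)]$ on $[1,3/2)$ and $g(x)=0$ elsewhere, where $c$ is a normalizing constant. Then $m=g$ on $[0,2)$, and for $0<h<1/2$,

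$$\frac{M(3/2)-M(3/2-h)}{h}=c\Big[2+\frac{\sin\ln h-\cos\ln h}{2}\Big].$$

This has no limit as $h\downarrow0$, so neither metric has a left derivative at $W=1/2$.

### 4.2 An unbounded density

Let $g(x)=\frac13(2-x)^{-2/3}$ on $[1,2)$ and $g(x)=0$ elsewhere, and take $W=3$. Condition (5) holds for $g$ at $A_1+W=4$, since $g$ vanishes near that point. However, for $0<h<2$,

$$M(4)-M(4-h)\ge\Pr(S_2>4-h)\ge\Pr(X>2-h/2)^2=(h/2)^{2/3}.$$

The left difference quotients of both metrics therefore tend to infinity.

## 5 Conclusions

The unbiasedness of the SPA estimators for time-based batching follows from summing the jumps of the sample cost and from the cancellation (7). For renewal sampling with a density and a finite mean, independent arrivals and finite expected costs, it holds at almost every batching time. Under the further conditions of Theorem 1(ii), it holds for the left derivative at a given batching time. We have not studied the variance of the estimators, on which the stochastic approximation analysis in NC also depends.

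## References

Baccelli F, Brémaud P (2003) Elements of queueing theory, 2nd edn. Springer, Berlin

Brémaud P, Lasgouttes J-M (1993) Stationary IPA estimates for non-smooth G/G/1/∞ functionals via Palm inversion and level-crossing analysis. Discrete Event Dyn Syst 3:347–374. arXiv:1207.3241

Fu M, Hu J-Q (1997) Conditional Monte Carlo: gradient estimation and optimization applications. Kluwer, Norwell

Glasserman P, Gong W-B (1990) Smoothed perturbation analysis for a class of discrete-event systems. IEEE Trans Automat Contr 35(11):1218–1230

Gong W-B, Ho Y-C (1987) Smoothed (conditional) perturbation analysis of discrete event dynamical systems. IEEE Trans Automat Contr 32(10):858–866

Lakshtanov E (2026) Unbiased Monte Carlo Greeks for discontinuous payoffs. arXiv:2609.06137

Ning X, Cassandras CG (2010) Message batching in wireless sensor networks—a perturbation analysis approach. Discrete Event Dyn Syst 20:409–439

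Ren X, Fu MC (2025) Generalizing the generalized likelihood ratio method through a push-out Leibniz integration approach. arXiv:2504.19366

Shi L (1996) Discontinuous perturbation analysis of discrete-event dynamic systems. IEEE Trans Automat Contr 41(11):1676–1681

Wardi Y, Kallmes MH, Cassandras CG, Gong W-B (1992) Smoothed perturbation analysis algorithms for estimating the derivatives of occupancy-related functions in serial queueing networks. Ann Oper Res 39:269–293
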